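# Interpolation in Deontic Action Logics: Classification, Repair, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Cassano, Castro and Fervari obtain variants of Segerberg's deontic action logic by choosing separately a logic of actions and a logic of formulas. We ask when this modularity extends to normative codes, in the sense of Craig interpolation. Letting both components range over all intermediate logics, we show that exactly seven combinations have interpolation, all with Boolean actions. For intuitionistic actions, no conservative expansion by finitely many extensional operators from actions to formulas restores it. The proof uses the dual Ramsey theorem. In contrast, two action constants give uniform interpolation for exactly 49 combinations. Of these 49, exactly 35 can also be given Craig interpolation by finitely many operators. Finally, for intuitionistic actions and classical or intuitionistic formulas, deciding whether an interpolant exists is PSPACE-complete, and so no harder than theoremhood.

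## 1 Introduction

In Segerberg's logic DAL [21], actions form a Boolean algebra, and the permitted and forbidden actions form two ideals that meet in the impossible action. Areces, Cassano, Castro and Fervari [1] observe that the algebra of actions and the algebra of formulas can be varied independently. Using Heyting algebras for formulas, for actions, or for both, they obtain the logics DAL(IPL), DAL(IAL) and DAL(INT).

Normative codes also come in modules, each with its own vocabulary of actions. If one code entails a provision of another, we would like a reason stated in the vocabulary they share.

**Example 1.** The following implication is a theorem of all the logics above:

$$
(\mathsf{driving}\sqcup\mathsf{parking}=1)\land \mathsf P(\mathsf{parking})\;\to\;\big(\mathsf P(\mathsf{driving}\sqcap\mathsf{talking})\to \mathsf P(\mathsf{talking})\big).
$$

With Boolean actions, $\mathsf P(\overline{\mathsf{driving}})$ is such a reason. With intuitionistic actions, we will see that there is none. The example suggests adding an operator such as "$\alpha$ is permitted except possibly when $\beta$".

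**Proposal.** We ask which deontic action logics have interpolation, and whether the others are merely missing a few deontic operators. We work with the family $\mathrm{DAL}(L,M)$, where $L$ is the logic of actions and $M$ is the logic of formulas.

Interpolation has been studied for deontic logics of propositions [19] and for stit logic [18], but to our knowledge not for this family. Our starting points are Maksimova's classification of the seven intermediate logics with interpolation [15] and Pitts's uniform interpolation theorem [20]. Enlarging a language to restore interpolation is the theme of [3, 8]. Doing so with finitely many predicates is the logical counterpart of homogenizability [9], for which Atserias and Toruńczyk [4] give a counting obstruction in the relational setting. The problem of deciding whether an interpolant exists is surveyed in [13]. For several logics treated there, validity is in PSPACE while this problem is coNEXPTIME-hard.

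**Contributions.** Call the seven intermediate logics with interpolation *Maksimova logics*.

1. $\mathrm{DAL}(L,M)$ has interpolation iff $L$ is classical and $M$ is a Maksimova logic. It then has uniform interpolation (Theorem 2).
2. With constants for the largest permitted and the largest forbidden action, uniform interpolation holds iff both $L$ and $M$ are Maksimova logics (Theorem 1).
3. If $L$ is contained in the logic of posets of depth two, no conservative expansion by finitely many extensional operators has interpolation. This covers DAL(IAL) and DAL(INT). Such an expansion does exist if $M$ is a Maksimova logic and $L$ is tabular, $\mathsf{KC}$ or $\mathsf{LC}$ (Theorems 3 and 4).
4. Interpolant existence is PSPACE-complete for DAL(IAL) and DAL(INT) (Theorem 5).

**Structure of the Paper.** Section 2 defines the logics. Section 3 classifies them, with and without constants. Section 4 treats additional operators, and Section 5 the decision problem. Section 6 closes with two open questions.

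## 2 Deontic Action Logics

Throughout, $L$ and $M$ are intermediate logics, that is, logics between intuitionistic logic $\mathsf{IPC}$ and classical logic $\mathsf{CPC}$, both included. An *$L$-algebra* is a Heyting algebra validating $L$.

**Language.** Actions are built from basic action symbols using $\sqcup,\sqcap,\rightharpoonup,0,1$. We write $\bar\alpha$ for $\alpha\rightharpoonup0$, and $\rightleftharpoons$ for bi-implication. Reading actions as propositional formulas, $\Gamma\vdash_L\alpha$ means that $\alpha$ follows from $\Gamma$ and the theorems of $L$ by modus ponens.

An *atom* is an expression $\alpha=\beta$, $\mathsf P\alpha$ or $\mathsf F\alpha$. We abbreviate $\alpha=1$ as $[\alpha]$. Formulas are built from atoms and proposition symbols using $\lor,\land,\to,\bot,\top$, with $\neg$ and $\leftrightarrow$ defined as usual. In $\vdash_M$, atoms are treated as propositional letters.

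**Semantics.** A *Segerberg algebra* over $L$ is a triple $(\mathbf A,P,F)$, where $\mathbf A$ is an $L$-algebra and $P,F$ are ideals with $P\cap F=\{0\}$ (cf. [7]). A *model* adds an interpretation $h$ of actions in $\mathbf A$, and truth values for proposition symbols. The atoms $\alpha=\beta$, $\mathsf P\alpha$, $\mathsf F\alpha$ are true when $h\alpha=h\beta$, $h\alpha\in P$, $h\alpha\in F$, respectively. Compound formulas are evaluated classically. We write $S\vDash t$ if every model of the set of atoms $S$ satisfies the atom $t$.

**Axiomatization.** $\mathrm{DAL}(L,M)$ has the rule of modus ponens and these axioms:

- all instances of theorems of $M$;
- $\alpha=\beta$, whenever $\vdash_L\alpha\rightleftharpoons\beta$;
- (E2) $(\alpha=\beta)\land\varphi\to\varphi'$, where $\varphi'$ replaces some occurrences of $\alpha$ in $\varphi$ by $\beta$;
- (D1) $\mathsf P(\alpha\sqcup\beta)\leftrightarrow\mathsf P\alpha\land\mathsf P\beta$;
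- (D2) $\mathsf F(\alpha\sqcup\beta)\leftrightarrow\mathsf F\alpha\land\mathsf F\beta$;
- (D3) $\mathsf P\alpha\land\mathsf F\alpha\leftrightarrow(\alpha=0)$.

Every theorem is true in every model. The logics DAL(Prop), DAL(IPL), DAL(IAL) and DAL(INT) of [1] correspond to $(L,M)=(\mathsf{CPC},\mathsf{CPC})$, $(\mathsf{CPC},\mathsf{IPC})$, $(\mathsf{IPC},\mathsf{CPC})$ and $(\mathsf{IPC},\mathsf{IPC})$. Here we take the Heyting identities and propositional bases of [1] in their standard form. We do not use the completeness theorems of [1].

## 3 Interpolation via Algebra

### 3.1 Basic Definitions and Tools

An *interpolant* for $\varphi\to\psi$ is a formula $\chi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are theorems, and every basic action symbol and proposition symbol of $\chi$ occurs in both $\varphi$ and $\psi$. A logic has *interpolation* if each theorem $\varphi\to\psi$ has an interpolant.

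A logic has *uniform interpolation* if, for every $\varphi$ and list of symbols $\vec s$, there are formulas $\exists\vec s\,\varphi$ and $\forall\vec s\,\varphi$ in the remaining symbols of $\varphi$ such that, for all $\vec s$-free $\psi$,

$$
\vdash\varphi\to\psi\ \text{ iff }\ \vdash(\exists\vec s\,\varphi)\to\psi,\qquad
\vdash\psi\to\varphi\ \text{ iff }\ \vdash\psi\to\forall\vec s\,\varphi .
$$

This implies interpolation. We use two known results.

**Fact 1** ([15, 16, 20]). *Exactly seven intermediate logics have interpolation, and all seven have uniform interpolation. They are $\mathsf{IPC}$; $\mathsf{KC}=\mathsf{IPC}+\neg p\lor\neg\neg p$; the logic $\mathsf{LC}$ of chains; the logic $\mathsf{BD}_2$ of posets without three-element chains; and three tabular logics (logics of one finite algebra), among them $\mathsf{CPC}$.*

**Fact 2** (see [15] and [10, Ch. 6]). *Let $\mathbf A$ be a common subalgebra of Heyting algebras $\mathbf B_1,\mathbf B_2$. Let $W$ be the set of pairs $(G_1,G_2)$ of prime filters of $\mathbf B_1,\mathbf B_2$ with $G_1\cap A=G_2\cap A$, ordered componentwise by inclusion. The maps $x\mapsto\{(G_1,G_2):x\in G_i\}$ embed $\mathbf B_i$ into the algebra $\mathrm{Up}(W)$ of upsets of $W$, and they agree on $\mathbf A$.*

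A *clause* is a formula $\bigwedge S\to t$, where $S\cup\{t\}$ is a finite set of atoms. For a set $\mathcal H$ of clauses, let $\mathrm{cl}_{\mathcal H}(S)$ be the least set of atoms that contains $S$ and is closed under $\mathcal H$. For a finite set $T$ of atoms, put

$$
\mathcal H|T=\{\textstyle\bigwedge S\to t: S\subseteq T,\ t\in T\cap\mathrm{cl}_{\mathcal H}(S)\}.
$$

**Lemma 1.** *If $T$ contains the atoms of $\varphi$, then $\mathcal H\vdash_M\varphi$ iff $\mathcal H|T\vdash_M\varphi$.*

*Proof.* Right to left is clear. For the converse, substitute for each atom $t$ the formula $\bigvee\{\bigwedge S:S\subseteq T,\ t\in\mathrm{cl}_{\mathcal H}(S)\}$. By distributivity, each clause of $\mathcal H$ becomes a theorem of $\mathsf{IPC}$. Hence the image of $\varphi$ is a theorem of $M$. Moreover, $\mathcal H|T$ proves each $t\in T$ equivalent to its image. ∎

For a finite set $S$ of atoms, let $\pi_S$ be the join of all $\alpha$ with $\mathsf P\alpha\in S$, and $\rho_S$ the join of all $\alpha$ with $\mathsf F\alpha\in S$. Let $\epsilon_S$ be the meet of $\overline{\pi_S\sqcap\rho_S}$ and all $\alpha\rightleftharpoons\beta$ with $(\alpha=\beta)\in S$. Let $\mathcal H_L$ be the set of clauses true in all models over $L$.

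**Lemma 2.** *For finite $S$,*

$$
\begin{aligned}
S\vDash\alpha=\beta&\iff\epsilon_S\vdash_L\alpha\rightleftharpoons\beta,\\
S\vDash\mathsf P\alpha&\iff\epsilon_S,\alpha\vdash_L\pi_S,\\
S\vDash\mathsf F\alpha&\iff\epsilon_S,\alpha\vdash_L\rho_S.
\end{aligned}
$$

*Moreover, $\varphi$ is a theorem of $\mathrm{DAL}(L,M)$ iff $\mathcal H_L\vdash_M\varphi$.*

*Proof.* The Lindenbaum algebra of $L$ modulo $\epsilon_S$, with the ideals generated by $\pi_S$ and $\rho_S$, is a model of $S$. This gives the implications from left to right.

Conversely, E2 and D1–D3 prove that $\mathsf P$ and $\mathsf F$ define ideals meeting in $0$. So $\bigwedge S$ provably implies $\mathsf P\pi_S$, $\mathsf F\rho_S$ and $[\epsilon_S]$. By equational reasoning, each right-hand condition makes the corresponding clause a theorem, and hence true in all models.

It follows that every clause in $\mathcal H_L$ is a theorem. In turn, $\mathcal H_L$ intuitionistically yields the action axioms, D1–D3, symmetry of equality, and the atomic instances of E2. The other instances of E2 follow by replacement of equivalents. ∎

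The next lemma also applies to languages with further operators forming atoms. Let $\mathcal H$ be the set of all clauses true in some class of models, and fix $\varphi\to\psi$. An atom is a *1-atom* if all its basic action symbols occur in $\varphi$, a *2-atom* if they all occur in $\psi$, and *shared* if it is both. We use the same terms for actions.

Let $\mathcal H_i$ consist of the clauses of $\mathcal H$ built from $i$-atoms. Write $S\Vdash t$, and call $t$ a *local consequence* of $S$, if $t\in\mathrm{cl}_{\mathcal H_1\cup\mathcal H_2}(S)$. Thus the two sides reason separately and exchange shared atoms, in the manner of Nelson and Oppen [17].

**Lemma 3.** *Let $M$ have interpolation, and let $T$ be the set of atoms of $\varphi\to\psi$. This implication has an interpolant in the logic $\{\theta:\mathcal H\vdash_M\theta\}$ iff $(\mathcal H_1\cup\mathcal H_2)|T\vdash_M\varphi\to\psi$.*

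*Proof.* By Lemma 1, the condition says that $\mathcal H_1\cup\mathcal H_2\vdash_M\varphi\to\psi$. If $\chi$ is an interpolant, Lemma 1 gives $\mathcal H_1\vdash_M\varphi\to\chi$ and $\mathcal H_2\vdash_M\chi\to\psi$. Conversely, suppose $\vdash_M\eta_1\land\varphi\to(\eta_2\to\psi)$, where $\eta_i$ is a conjunction of clauses of $\mathcal H_i$. An interpolant in $M$ contains only shared atoms and shared proposition symbols, so it is an interpolant for $\varphi\to\psi$. ∎

### 3.2 Introducing Constants

Following Anderson's idea of reducing deontic notions to a constant [2], let $\mathrm{DAL}^+(L,M)$ add action constants $\mathsf p,\mathsf f$ and the axioms

$$
\mathsf P\alpha\leftrightarrow(\alpha\sqcup\mathsf p=\mathsf p),\qquad \mathsf F\alpha\leftrightarrow(\alpha\sqcup\mathsf f=\mathsf f).
$$

The constants are logical symbols, so they may occur in any interpolant.

**Theorem 1.** *$\mathrm{DAL}^+(L,M)$ is conservative over $\mathrm{DAL}(L,M)$. It has interpolation iff it has uniform interpolation iff $L$ and $M$ are Maksimova logics.*

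*Proof.* Put $(\alpha=\beta)^*=\alpha\rightleftharpoons\beta$, $(\mathsf P\alpha)^*=\alpha\rightharpoonup\mathsf p$, $(\mathsf F\alpha)^*=\alpha\rightharpoonup\mathsf f$, and $\kappa=\overline{\mathsf p\sqcap\mathsf f}$. Let $\mathcal H^+$ consist of the clauses $\bigwedge S\to t$ with $\kappa,S^*\vdash_Lt^*$, where the constants are treated as variables. The logic proves $[\kappa]$ and $t\leftrightarrow[t^*]$, so it proves these clauses. Its axioms follow from them as in Lemma 2. Hence its theorems are the $M$-consequences of $\mathcal H^+$.

**Conservativity.** For a constant-free clause of $\mathcal H^+$, substitute $\pi_S,\rho_S$ for $\mathsf p,\mathsf f$ in $\kappa,S^*\vdash_Lt^*$. The premises become consequences of $\epsilon_S$, so the clause is in $\mathcal H_L$ by Lemma 2. Now apply Lemma 1.

**Necessity.** Suppose the logic has interpolation. Replacing all atoms by $\top$ turns its theorems into theorems of $M$, so $M$ has interpolation.

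Now let $\alpha\vdash_L\beta$, and let $\Gamma$ be the set of consequences of $\alpha$ in the symbols common to $\alpha$ and $\beta$. Take the Lindenbaum algebras modulo $\alpha$ and modulo $\Gamma$, with $\mathsf p=\mathsf f=0$ and $P=F=\{0\}$. They agree on shared atoms. An interpolant for $[\alpha]\to[\beta]$ holds in the first, and hence in the second. So $\Gamma\vdash_L\beta$, and a finite meet from $\Gamma$ is an interpolant in $L$.

**Sufficiency.** By Fact 1, $L$ and $M$ have uniform interpolation. We eliminate basic actions $\vec b$ and proposition symbols $\vec r$ from $\varphi$. Write $\varphi=\varphi_0(t_1,\dots,t_n)$, where the $t_j$ are atoms, $\varphi_0(q_1,\dots,q_n)$ has no atoms, and the $q_j$ are fresh proposition symbols. For $I\subseteq\{1,\dots,n\}$, let $\tau_I=\sqcap_{i\in I}t_i^*$ and $q_I=\bigwedge_{i\in I}q_i$. Let $\Delta$ be the conjunction of all formulas

$$
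q_I\to[\exists\vec b\,\tau_I],\qquad q_I\land[\forall\vec b\,(\tau_I\rightharpoonup t_j^*)]\to q_j,
$$

with the quantifiers computed in $L$. These conditions adapt the quantifier elimination of Ghilardi and Zawadowski [11]. Substituting $t_j$ for $q_j$ turns $\Delta$ into a theorem.

Define a substitution on all atoms by

$$
\sigma(t)=\bigvee_I\big(q_I\land[\forall\vec b\,(\tau_I\rightharpoonup t^*)]\big).
$$

It has three properties.

(a) *It preserves theorems.* Suppose $\kappa,s_1^*,\dots,s_k^*\vdash_Ls^*$ and $I=I_1\cup\dots\cup I_k$. Then $\kappa$ and the actions $\forall\vec b\,(\tau_{I_l}\rightharpoonup s_l^*)$ entail $\tau_I\rightharpoonup s^*$. Being $\vec b$-free, they entail $\forall\vec b\,(\tau_I\rightharpoonup s^*)$. By distributivity, $\sigma$ sends every clause of $\mathcal H^+$ to a theorem.

(b) *$\Delta$ implies $\sigma(t_j)\leftrightarrow q_j$.* One direction is the second group of conjuncts of $\Delta$. For the other, take $I=\{j\}$.

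(c) *$\Delta$ implies $\sigma(t)\leftrightarrow t$ for $\vec b$-free $t$.* One direction follows from the first group and $\exists\vec b\,\tau_I,\ \forall\vec b\,(\tau_I\rightharpoonup t^*)\vdash_Lt^*$. For the other, take $I=\emptyset$.

With the quantifiers computed in $M$, put

$$
\varphi^\exists=\exists\vec q\,\vec r\,(\Delta\land\varphi_0),\qquad\varphi^\forall=\forall\vec q\,\vec r\,(\Delta\to\varphi_0).
$$

Substituting $t_j$ for $q_j$ shows that $\varphi\to\varphi^\exists$ and $\varphi^\forall\to\varphi$ are theorems. Let $\psi$ be free of $\vec b$, $\vec r$ and, after renaming, $\vec q$. If $\varphi\to\psi$ is a theorem, then so is $\Delta\land\varphi_0\to\psi$, by (a)–(c). Hence $\vdash_M\Delta\land\varphi_0\to(\eta\to\psi)$ for a conjunction $\eta$ of clauses of $\mathcal H^+$. Since $\eta$ has no proposition symbols, $\vdash_M\varphi^\exists\to(\eta\to\psi)$. Likewise, a theorem $\psi\to\varphi$ gives $\vdash_M\eta\land\psi\to(\Delta\to\varphi_0)$ for some such $\eta$, and so $\psi\to\varphi^\forall$ is a theorem. ∎

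### 3.3 The Original Language

**Theorem 2.** *$\mathrm{DAL}(L,M)$ has interpolation iff it has uniform interpolation iff $L=\mathsf{CPC}$ and $M$ is a Maksimova logic.*

*Proof.* **Necessity.** For $M$, argue as in Theorem 1. If $L\ne\mathsf{CPC}$, then the chain $\mathbf 3=\{0,\frac12,1\}$ is an $L$-algebra. Consider the implication of Example 1:

$$
(a\sqcup b=1)\land\mathsf Pb\;\to\;(\mathsf P(a\sqcap c)\to\mathsf Pc).\tag{1}
$$

It is a theorem, because its antecedent gives $c=(a\sqcap c)\sqcup(b\sqcap c)$ and $\mathsf P(b\sqcap c)$.

Let $\mathbf A$ be any nontrivial $L$-algebra. In $\mathbf 3\times\mathbf A$, put $ha=(\frac12,1)$, $hb=hc=(1,0)$ and $F=\{0\}$. With $P={\downarrow}(1,0)$, the antecedent is true. With $P={\downarrow}(\frac12,0)$, the consequent is false. The subalgebra generated by $ha$ is $\{0,ha,1\}$, and both ideals meet it in $\{0\}$. So the two models agree on shared atoms, and (1) has no interpolant.

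**Sufficiency.** Let $L=\mathsf{CPC}$. For an atom $t$ of $\mathrm{DAL}^+$, regard $t^*$ as a function $t^*(\mathsf p,\mathsf f)$ and put

$$
t^\circ=\mathsf F\big(\overline{t^*(1,0)}\big)\land\mathsf P\big(\overline{t^*(0,1)}\big).
$$

Suppose $\kappa,S^*\vdash_{\mathsf{CPC}}t^*$. Under either substitution for the constants, the complement of $t^*$ lies below the join of the complements of the members of $S^*$. Since $\mathsf P$ and $\mathsf F$ define ideals, $\bigwedge S^\circ\to t^\circ$ is a theorem of $\mathrm{DAL}(L,M)$.

Thus $\circ$ sends theorems of $\mathrm{DAL}^+(L,M)$ to theorems of $\mathrm{DAL}(L,M)$. It introduces no symbols. It also fixes constant-free atoms up to provable equivalence, by D3 in the case of equations. Hence $(\varphi^\exists)^\circ$ and $(\varphi^\forall)^\circ$ are uniform interpolants. ∎

In particular, DAL(Prop) and DAL(IPL) have uniform interpolation, while DAL(IAL) and DAL(INT) lack interpolation.

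## 4 Other Deontic Operators

The constants of Section 3.2 assume that there is a largest permitted action and a largest forbidden one. We now leave the language of actions unchanged and enlarge what can be said about them.

**Definition 1.** Add finitely many operators $R$, each of a fixed finite arity, forming new atoms $R(\alpha_1,\dots,\alpha_n)$. A *finite repair* of $\mathrm{DAL}(L,M)$ is a set $\Lambda$ of formulas in such a language that:

1. contains all instances of the axioms in the larger language (so, by E2, the new operators are extensional);
2. is closed under modus ponens and under substitution of actions for basic action symbols;
3. is conservative over $\mathrm{DAL}(L,M)$; and
4. has interpolation.

We do not require $\Lambda$ to be recursively axiomatizable, or to be axiomatized by clauses.

### 4.1 When No Finite Repair Exists

The obstruction comes from the interaction of permission and prohibition. Put $\delta(b)=\mathsf Pb\land\mathsf F\bar b$. By D3, $\delta(b)\land\delta(c)$ implies $b\sqcap\bar c=0$ and $c\sqcap\bar b=0$. Hence

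$$
\vdash\delta(b)\land\delta(c)\to(\bar b=\bar c).\tag{2}
$$

Two codes can therefore refer to the same action without sharing a name for it. We show that operators of bounded arity cannot convey all that the codes may say about that action.

**Fact 3** (dual Ramsey theorem [12]). *For all positive integers $d\le m$ and $r$ there is $N$ with the following property. For every $r$-colouring of the $d$-block partitions of an $N$-element set, some $m$-block partition has all its $d$-block coarsenings of one colour.*

**Theorem 3.** *If $L\subseteq\mathsf{BD}_2$, then $\mathrm{DAL}(L,M)$ has no finite repair, for any $M$. In particular, DAL(IAL) and DAL(INT) have none.*

*Proof.* Suppose $\Lambda$ is a finite repair, and let $k\ge1$ bound the arities of its operators.

**Step 1.** *On every finite Segerberg algebra over $L$, the new operators can be interpreted by relations so that all members of $\Lambda$ without proposition symbols are true under all interpretations.*

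Name each element $x$ by a basic action symbol $a_x$. Let $D$ be the conjunction of the equations giving the operation tables (including $0$ and $1$), and of the true formulas among $a_x=a_y$, $\mathsf Pa_x$, $\mathsf Fa_x$ and their negations. By soundness and conservativity, $\neg D\notin\Lambda$. Extend $\Lambda\cup\{D\}$ to a maximal set $\Gamma$ that is closed under modus ponens and omits $\bot$. Membership in $\Gamma$ obeys the classical truth tables.

Let $R$ hold of $x_1,\dots,x_n$ iff $R(a_{x_1},\dots,a_{x_n})\in\Gamma$. By $D$ and E2, a formula without proposition symbols is true under $h$ iff its instance under $a\mapsto a_{h(a)}$ belongs to $\Gamma$. Since $\Lambda$ is closed under substitution, the claim follows.

**Step 2: choice of parameters.** Let $\mathbf K_d$ be the Heyting algebra obtained by adding a new top to the powerset of $\{1,\dots,d\}$. Let $r_d$ be the finite number of ways to interpret $\mathsf P$, $\mathsf F$ and the new operators by relations on $\mathbf K_d$. Choose

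$$
m>\max\Big(2^k,\ \prod_{d=1}^{2^k}r_d\Big).
$$

Applying Fact 3 once for each $d\le2^k$, we obtain a set $E=\{1,\dots,N\}$ with this property: given an $r_d$-colouring of its $d$-block partitions for each $d\le2^k$, some $m$-block partition is homogeneous for all these colourings.

**Step 3: the algebras.** For $1\le j\le m$, define a poset $Y_j$. Its maximal points are the elements of $E\times\{0,1\}$. For each $X\subseteq E$ with $|X|\le j$, it has one minimal point $y_X$, whose strict successors are the elements of

$$
(E\times\{0\})\cup(X\times\{1\}).
$$

Since $L\subseteq\mathsf{BD}_2$, $\mathrm{Up}(Y_j)$ is an $L$-algebra. Put $B=E\times\{1\}$, $P={\downarrow}B$ and $F={\downarrow}\bar B$. Interpret the new operators by Step 1.

For $Z\subseteq E$, let $\hat Z=Z\times\{0,1\}$. If $Z\subseteq Z'$, then $\hat Z\rightharpoonup\hat Z'=1$. Otherwise $\hat Z\rightharpoonup\hat Z'$ contains no $y_X$, and equals $((E\setminus Z)\cup Z')\times\{0,1\}$. So a $d$-block partition of $E$ determines a subalgebra, consisting of $1$ and the sets $\hat Z$ for $Z$ a union of blocks. Numbering the blocks in order of their least elements identifies this subalgebra with $\mathbf K_d$. Colour the partition by the relations induced on $\mathbf K_d$.

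**Step 4: two indistinguishable models.** For each $j$, take a homogeneous $m$-block partition $\Pi_j$. By the choice of $m$, there are $j<j'$ such that, for each $d\le2^k$, the $d$-block coarsenings of $\Pi_j$ and of $\Pi_{j'}$ have the same colour.

Define models $\mathfrak M$ on $\mathrm{Up}(Y_j)$ and $\mathfrak M'$ on $\mathrm{Up}(Y_{j'})$. Interpret $a_i$, for $1\le i\le m$, as $\hat Z_i$, where $Z_i$ is the $i$-th block of $\Pi_j$ or of $\Pi_{j'}$, respectively. Interpret $b$ and $c$ as $B$.

An action in $a_1,\dots,a_m$ denotes the same element of $\mathbf K_m$ in both models. Any $k$ elements of $\mathbf K_m$ lie in the copy of $\mathbf K_d$ given by a partition of $\{1,\dots,m\}$ into $d\le2^k$ blocks. Numbering by least elements commutes with coarsening, so the relations on this copy are given by the common colour. Thus $\mathfrak M$ and $\mathfrak M'$ agree on all atoms in $a_1,\dots,a_m$.

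**Step 5: the implication.** Let

$$
\tau(z)=\mathop{\sqcap}_{\substack{I\subseteq\{1,\dots,m\}\\|I|=j+1}}\ \bigsqcup_{i\in I}(a_i\rightharpoonup\bar z).
$$

A point lies outside $\tau(B)$ iff there are points $(n,1)$ at or above it with $n$ in $j+1$ different blocks. There is no such point in $Y_j$, and there is one in $Y_{j'}$. By (2) and E2,

$$
\delta(b)\land[\tau(b)]\;\to\;(\delta(c)\to[\tau(c)])
$$

is a theorem. Its antecedent is true in $\mathfrak M$, and its consequent is false in $\mathfrak M'$. By Step 1, an interpolant in $\Lambda$ would be true in $\mathfrak M$ and false in $\mathfrak M'$. This contradicts Step 4. ∎

### 4.2 When a Finite Repair Exists

**Theorem 4.** *Let $M$ be a Maksimova logic. If $L$ is tabular, $\mathsf{KC}$ or $\mathsf{LC}$, then $\mathrm{DAL}(L,M)$ has a finite repair. For $\mathsf{KC}$ and $\mathsf{LC}$, four binary operators suffice.*

The proof follows the usual route from amalgamation to interpolation [6]. The tabular case adapts the device of naming truth values (cf. [5]).

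*Proof.* In each case we define a class $\mathcal C$ of models. Each model carries one of finitely many *labels*, which determines the relations interpreting the new operators. The class will be closed under changing $h$, and the models with a given label will form, up to isomorphism, an elementary class. So compactness applies to $\mathcal C$.

Let $\mathcal H$ be the set of clauses true in $\mathcal C$, and let $\Lambda=\{\theta:\mathcal H\vdash_M\theta\}$. Conditions 1 and 2 of Definition 1 then hold. We verify two properties.

**(i)** Every clause of the old language outside $\mathcal H_L$ fails in $\mathcal C$.

**(ii)** Fix $\varphi\to\psi$, and let $S$ be a set of 1-atoms and 2-atoms closed under $\mathcal H_1\cup\mathcal H_2$. If $\mathfrak M_2\in\mathcal C$ satisfies the 2-atoms of $S$, then some member of $\mathcal C$ satisfies $S$ and agrees with $\mathfrak M_2$ on all 2-atoms.

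By Lemma 1, (i) gives conservativity. For $S$ as in (ii), compactness gives:

> $(\dagger)$ each $i$-atom outside $S$ is false in some member of $\mathcal C$ that satisfies the $i$-atoms of $S$.

By $(\dagger)$, (ii) and symmetry, every clause of $\mathcal H$ built from atoms of $\varphi\to\psi$ is a local consequence. Lemmas 1 and 3 then give interpolation.

For (i), note that a clause $\bigwedge S\to t$ outside $\mathcal H_L$ corresponds, by Lemma 2, to an underivable sequent. So some interpretation $h$ in a subdirectly irreducible $L$-algebra $\mathbf A$ sends the premises of that sequent to $1$ and its conclusion elsewhere. We use this $h$ in both cases.

**Tabular $L$.** By Jónsson's lemma, there are finitely many subdirectly irreducible $L$-algebras up to isomorphism, all finite. The labels are the Segerberg algebras $\ell=(\mathbf A,P,F)$ on fixed representatives, and $\mathcal C$ consists of all models on them. For each $\ell$, introduce an operator of arity $2|A|$:

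$$
R_\ell\big((\alpha_x,\beta_x)_{x\in A}\big)\text{ is false iff the label is }\ell\text{ and }h\beta_x\le x\le h\alpha_x\text{ for all }x\in A.
$$

For (i), take $P={\downarrow}h\pi_S$ and $F={\downarrow}h\rho_S$.

For (ii), let $\mathfrak M_2$ have label $\ell$. Let $\alpha_x$ and $\beta_x$ be the meet and the join of the shared basic action symbols with value $x$ in $\mathfrak M_2$. The resulting shared atom is false in $\mathfrak M_2$, so it is outside $S$. By $(\dagger)$, it is false in some $\mathfrak M_1$ satisfying the 1-atoms of $S$. Then $\mathfrak M_1$ has label $\ell$ and gives the shared symbols the same values as $\mathfrak M_2$. Combine the two interpretations.

**$L=\mathsf{KC}$ or $\mathsf{LC}$.** An algebra $\mathbf A$ is *well-connected* if $A^-=A\setminus\{1\}$ is an ideal. Subdirectly irreducible algebras are well-connected. Let $\mathcal C$ consist of the models on well-connected $L$-algebras with one of four labels, which prescribe $(P,F)$ to be

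$$
(A,\{0\}),\qquad(A^-,\{0\}),\qquad(\{0\},A),\qquad(\{0\},A^-).
$$

Let $R_\ell(\alpha,\beta)$ be false iff the label is $\ell$ and $h\alpha=1\ne h\beta$. For a fixed label, embeddings of algebras preserve the truth values of all atoms.

In a well-connected $\mathsf{KC}$-algebra, every $x\ne0$ has $\bar{\bar x}=1$. So the nonzero elements form a filter, which is the greatest prime filter. For (i), it follows that $h\pi_S=0$ or $h\rho_S=0$. By symmetry, assume the latter. Take the first label if $h\pi_S=1$, and the second otherwise. Then $S$ is true. An equation $t$ is false by the choice of $h$. If $t=\mathsf P\alpha$, then $h\alpha=1\neq h\pi_S$, so $P=A^-$ and $t$ is false. If $t=\mathsf F\alpha$, then $h\alpha=1\notin F$.

For (ii), let $\mathfrak M_2$ have label $\ell$ and interpretation $h_2$. If $\alpha,\beta$ are shared and $h_2\alpha=1\ne h_2\beta$, then $R_\ell(\alpha,\beta)\notin S$. Such $\alpha$ are closed under finite meets, and such $\beta$ under finite joins. By $(\dagger)$ and compactness, some $\mathfrak M_1$ with label $\ell$ satisfies the 1-atoms of $S$ and has $h_1\gamma=1$ iff $h_2\gamma=1$, for all shared $\gamma$. So the shared symbols generate isomorphic subalgebras in the two models.

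It remains to amalgamate the two algebras over this subalgebra in a well-connected $L$-algebra, to which we give label $\ell$. For $\mathsf{LC}$, the algebras are chains, and we amalgamate them as linear orders. For $\mathsf{KC}$, use Fact 2. The poset $W$ has the least element $(\{1\},\{1\})$, so $\mathrm{Up}(W)$ is well-connected. It has a greatest element, the pair of filters of nonzero elements, so $\mathrm{Up}(W)$ validates $\mathsf{KC}$. ∎

**Corollary 1.** *Of the 49 logics $\mathrm{DAL}(L,M)$ with $L$ and $M$ Maksimova logics, exactly 35 have a finite repair, namely those with $L\notin\{\mathsf{IPC},\mathsf{BD}_2\}$.*

## 5 Deciding Whether an Interpolant Exists

We return to the original language, with $L=\mathsf{IPC}$. In this section, $\vdash$ between actions means $\vdash_{\mathsf{IPC}}$. By Lemma 3, our task is to compute local consequence. Its definition allows any number of exchanges of arbitrarily complex shared atoms, but it has a closed form.

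### 5.1 Local Consequence

Fix $\varphi\to\psi$. Let $\vec a$ be the shared basic action symbols, $\vec b$ the others in $\varphi$, and $\vec c$ the others in $\psi$. Let $S$ be a set of atoms of $\varphi\to\psi$, and let $S_i$ be its set of $i$-atoms. Write $\epsilon_i,\pi_i,\rho_i$ for $\epsilon_{S_i},\pi_{S_i},\rho_{S_i}$.

A *minterm* is a meet of one of $a,\bar a$ for each $a$ in $\vec a$. For every shared action $\gamma$, a minterm entails $\gamma$ or $\bar\gamma$. Let $U$ be the join of the minterms $\mu$ such that $S_1\vDash\mathsf P\mu$ or $S_2\vDash\mathsf P\mu$. Define $V$ in the same way from $\mathsf F$. Put

$$
e_i=\epsilon_i\sqcap\overline{(\pi_i\sqcup U)\sqcap(\rho_i\sqcup V)},\qquad e=e_1\sqcap e_2,
$$

$$
\xi=e\rightharpoonup(\pi_1\sqcup\pi_2),\qquad\zeta=e\rightharpoonup(\rho_1\sqcup\rho_2).
$$

Let $\xi',\zeta'$ result from renaming $\vec b,\vec c$ to fresh symbols $\vec b',\vec c\,'$.

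**Proposition 1.** *For $i$-actions $\alpha,\beta$,*

$$
\begin{aligned}
S\Vdash\alpha=\beta&\iff e\vdash\alpha\rightleftharpoons\beta,\\
S\Vdash\mathsf P\alpha&\iff e,\alpha\vdash\pi_i\sqcup\xi',\\
S\Vdash\mathsf F\alpha&\iff e,\alpha\vdash\rho_i\sqcup\zeta'.
\end{aligned}
$$

*Proof.* Using Pitts's quantifiers, define the shared actions

$$
x=(\exists\vec b\,e_1)\sqcap(\exists\vec c\,e_2),\qquad u=\forall\vec b\,\vec c\ \xi,\qquad v=\forall\vec b\,\vec c\ \zeta,
$$

and let $S_0=\{[x],\mathsf Pu,\mathsf Fv\}$. By Lemma 2, $U\vdash u$ and $V\vdash v$. We argue for $\mathsf P$ throughout, as the case of $\mathsf F$ is symmetric.

**Step 1.** *The atoms of $S_0$ are local consequences of $S$.*

We obtain successively $\mathsf PU$ and $\mathsf FV$, then $[e_1]$ and $[e_2]$, and then $[x]$.

In the free Heyting algebra on $\vec a$, let $J$ be the ideal of all $\gamma$ with $S\Vdash\mathsf P\gamma$. Suppose $u\notin J$. Choose a filter $G$ containing $u$ that is maximal among filters disjoint from $J$.

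In the free algebra of $i$-actions, the filter generated by $G\cup\{e_i\}$ is disjoint from the ideal generated by $J\cup\{\pi_i\}$. Indeed, $g,e_i\vdash\gamma\sqcup\pi_i$ with $g\in G$ and $\gamma\in J$ would give $S\Vdash\mathsf Pg$. Take a prime filter $G_i$ that contains this filter and misses this ideal. By maximality, its shared part is $G$.

By Fact 2, $(G_1,G_2)$ is a point of a Kripke model that forces $u$ and $e$, but neither $\pi_1$ nor $\pi_2$. This contradicts $u\vdash\xi$.

**Step 2.** *We have $x,e_i\vdash\overline{(\pi_i\sqcup u)\sqcap(\rho_i\sqcup v)}$.*

By Glivenko's theorem, it suffices that $x\sqcap u$ classically entails $U$, and $x\sqcap v$ classically entails $V$. If the first fails, some minterm $\mu$ entails $x$, $u$ and $\bar U$. We claim that $\mu,e_l\nvdash\pi_l$ for both $l=1,2$.

- If $\mu\vdash V$, then $\mu,e_l\vdash\bar\pi_l$. Also, $\mu\sqcap e_l$ is consistent, since otherwise $x\vdash\bar\mu$.
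- If $\mu\vdash\bar V$, then $\mu\sqcap e_l$ is equivalent to $\mu\sqcap\epsilon_l$. This does not entail $\pi_l$, since $\mu$ is not a disjunct of $U$.

Take rooted Kripke countermodels to these two sequents. The symbols $\vec a$ have the same constant values on both. On the product frame, pull back the two valuations along the projections, which are p-morphisms. The root forces $\mu$ and $e$, and refutes $\pi_1\sqcup\pi_2$. This contradicts $\mu\vdash u\vdash\xi$.

**Step 3.** *For an $i$-atom $t$, $S\Vdash t$ iff $S_i\cup S_0\vDash t$.*

By Step 2, together with $U\vdash u$ and $V\vdash v$, the action $\epsilon_{S_i\cup S_0}$ is equivalent to $x\sqcap e_i$. By the defining property of $\exists$, this entails the same $i$-actions as $e$. So Lemma 2 gives

$$
S_i\cup S_0\vDash\alpha=\beta\iff e\vdash\alpha\rightleftharpoons\beta,\qquad
S_i\cup S_0\vDash\mathsf P\alpha\iff e,\alpha\vdash\pi_i\sqcup u.\tag{3}
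$$

For shared $\alpha$, the last condition implies $\alpha\vdash\xi$, and so it is equivalent to $\alpha\vdash u$. Thus $S_1\cup S_0$ and $S_2\cup S_0$ entail the same shared atoms.

Let $C_i$ be the set of $i$-atoms entailed by $S_i\cup S_0$. The $i$-atoms in $C_1\cup C_2$ are then exactly those in $C_i$. Hence $C_1\cup C_2$ contains $S$ and is closed under $\mathcal H_1\cup\mathcal H_2$. By Step 1, it is the least such set.

**Step 4.** *In (3), $u$ may be replaced by $\xi'$.*

This is an instance of the dual Frobenius law for Pitts's quantifiers (see [23]), and we include the argument. One direction follows from $u\vdash\xi'$.

For the other, let the root $w$ of a Kripke model force $e$ and $\alpha$, and refute $\pi_i$ and $u$. Let $\Gamma$ be the set of actions in $\vec a,\vec b,\vec c$ forced at $w$. Since $u$ is equivalent to $\forall\vec b'\vec c\,'\,\xi'$, we have $\Gamma\nvdash\xi'$. Place a rooted model of $\Gamma$ refuting $\xi'$ above $w$, as a new branch, and make the primed symbols false at all old points. By induction on actions, $w$ forces the same actions in $\vec a,\vec b,\vec c$ as before. It now also refutes $\xi'$. ∎

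### 5.2 Complexity

The actions $U$ and $V$ can be exponentially long, and Lemma 3 involves exponentially many clauses. A variant of Ladner's procedure [14] handles both difficulties.

**Lemma 4.** *Let $\theta$ be a propositional formula. Let $\mathcal V,\mathcal V'$ be sets of classical valuations of a given finite set of letters that includes those of $\theta$. Call a finite rooted Kripke model admissible if all its points have valuations in $\mathcal V$, and its maximal points also have valuations in $\mathcal V'$. With oracles for $\mathcal V$ and $\mathcal V'$, one can decide in polynomial space whether an admissible model refutes $\theta$.*

*Proof.* Call a set $\Gamma$ of subformulas of $\theta$ *realizable* if it is exactly the set forced at the root of an admissible model. This holds iff:

1. $\Gamma$ respects the truth tables of $\land,\lor,\top,\bot$, is closed under modus ponens, and agrees on letters with a valuation in $\mathcal V$;
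2. some one-point admissible model forces all of $\Gamma$; and
3. for each subformula $\chi\to\chi'$ outside $\Gamma$, there is $\Gamma'$ with $\chi\in\Gamma'$ and $\chi'\notin\Gamma'$, where either $\Gamma'=\Gamma$ or $\Gamma'$ is a realizable proper superset of $\Gamma$.

Necessity is immediate, provided we count all the given letters as subformulas, which we do. For sufficiency, place a new root, with the letters of $\Gamma$, below the models supplied by 2 and 3. By induction, it forces exactly $\Gamma$. The resulting recursion has linear depth and stores polynomially many bits per level. ∎

**Theorem 5.** *For DAL(IAL) and for DAL(INT), deciding whether $\varphi\to\psi$ has an interpolant is PSPACE-complete. Hardness holds even when the inputs are restricted to theorems. Theoremhood in both logics is also PSPACE-complete.*

*Proof.* **Upper bound.** Without constraints, Lemma 4 decides $\mathsf{IPC}$. So, by Lemma 2, the classical values of $U$ and $V$ under a given valuation can be computed in polynomial space.

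In the sequents of Proposition 1, $U$ and $V$ occur only under a complement. In a finite Kripke model, the truth of a complement depends only on the maximal points. Replace $U,V$ by two new letters, and require these letters to take the classical values of $U,V$ at maximal points. The resulting sequent has polynomial size. It has an admissible countermodel iff the original sequent has a finite countermodel. By Lemma 4 and the finite model property of $\mathsf{IPC}$, the relation $S\Vdash t$ on atoms of $\varphi\to\psi$ is decidable in polynomial space.

Let $T$ be the set of these atoms. Call a valuation of $T$ and the proposition symbols of $\varphi\to\psi$ *closed* if its set of true atoms contains all its local consequences in $T$. Closedness is decidable in polynomial space. By Lemma 3, an interpolant exists in DAL(IAL) iff every closed valuation satisfies $\varphi\to\psi$. One exists in DAL(INT) iff no finite Kripke model with only closed valuations refutes $\varphi\to\psi$. The first condition is checked by enumeration, and the second by Lemma 4. Theoremhood of $\psi$ is the case $\varphi=\top$.

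**Lower bound.** Derivability in $\mathsf{IPC}$ is PSPACE-hard [22], and $[\gamma]$ is a theorem iff $\vdash\gamma$. This gives hardness of theoremhood.

Write (1) as $\varphi_0\to\psi_0$, and let $\gamma$ avoid $a,b,c$. Then $\varphi_0\to(\psi_0\lor[\gamma])$ is a theorem. If $\vdash\gamma$, then $\top$ is an interpolant. Otherwise, choose $\mathbf A$ in the proof of Theorem 2 to refute $\gamma$, and interpret the symbols of $\gamma$ accordingly. The two models constructed there show that no interpolant exists. ∎

## 6 Final Remarks

The two algebras in a deontic action algebra play different roles in interpolation. Making the formulas intuitionistic preserves even uniform interpolation. Making the actions intuitionistic destroys interpolation, and no finite repair in the sense of Definition 1 recovers it. Two action constants do recover it. Without them, one can still recognize in polynomial space which entailments have a reason in the shared vocabulary.

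We leave two questions open. Theorems 3 and 4 settle finite repairability when both components are Maksimova logics, but they do not cover every intermediate logic of actions. Also, Theorem 5 decides whether an interpolant exists without bounding its size, and we do not know the optimal bound.
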